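# Hardness of Approximate Proportionality in Participatory Budgeting with Substitute Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB) with project interactions, the projects are partitioned into interaction sets, and a voter's utility from a set depends on how many of her approved projects in it are funded. Fairstein, Meir and Gal adapted Extended Justified Representation to this model (EJRI) and asked whether it can always be met, up to one project, in polynomial time.

We show that, unless P = NP, it cannot, even if only much larger groups are protected. For interaction sets of size at most $\Delta$, where $\Delta\ge27$ is fixed, it is NP-hard to satisfy EJRI for groups that are $\Delta/27$ times larger than required. This holds with unit costs and perfect substitutes, and even with an additive loss of $\ell^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$, where $\ell$ is the largest possible utility. The bound is tight up to a constant: a polynomial-time rule achieves the factor $2\Delta$, with no loss, for arbitrary costs and non-decreasing interactions. For integer-valued substitutes and sets of unbounded size, the best factor is $\Theta(\log\ell)$, assuming the Exponential Time Hypothesis.

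## 1 Introduction

Participatory budgeting (PB) lets residents decide which public projects to fund from a limited budget. A central requirement is proportionality: a group that agrees on some projects, and is large enough to pay for them with its share of the budget, should be served accordingly. For additive utilities, the Method of Equal Shares (ES) meets this requirement up to one project, in polynomial time [18].

Utilities are often not additive. A city may receive several proposals for a parking lot and several for a library, while each resident needs only one acceptable proposal of each kind. Fairstein, Meir and Gal [9] study proportionality when such related projects form *interaction sets*. They define *EJR with Interactions* (EJRI), along with relaxations up to one project (EJRI-1) and up to one interaction set (EJRI-z). EJRI outcomes always exist. They ask whether an EJRI-1 outcome can be found in polynomial time for general interactions.

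We ask how close an efficient rule can come. Suppose it only has to protect groups that are $K$ times larger than the axiom requires. Equivalently, it may spend $K$ times the budget by which entitlements are measured. If each interaction set has $\Delta$ projects of equal cost, a crude approach is to fund all the proposed parking lots whenever one is needed, which wastes a factor of $\Delta$. Our main result is that, unless P = NP, no efficient rule improves on this factor by more than a constant.

**Our contribution.** Call an instance *simple* if all projects have unit cost and each voter's utility is the number of interaction sets in which some project she approves is funded. Let $\Delta$ bound the size of the interaction sets, and let $\ell$ be the largest utility any voter has for the set of all projects.

- For every fixed $\Delta\ge 27$ and $\varepsilon\in(0,1)$, the factor $K=\Delta/27$ is NP-hard to achieve on simple instances, even with an additive loss of $\ell^{1-\varepsilon}$ (Theorem 3).
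- The factor $2\Delta$ is achievable in polynomial time, with no loss, for arbitrary costs and non-decreasing interactions (Theorem 1).
- Under the Exponential Time Hypothesis (ETH), polynomial-time rules need $K=\Omega(\log\ell)$ on simple instances with unbounded $\Delta$, even up to one project (Theorem 4).
- The factor $1+\log_2\ell$ is achievable in polynomial time for integer-valued substitutes, even if each voter has her own partition (Theorem 2).

The lower bounds conflict with two claims in [9]: that the rule IES satisfies EJRI-1 for substitutes, and that the rule PIES satisfies EJRI-z. Example 1 is a two-voter counterexample to both claims. Theorem 3 shows that, unless P = NP, no rule with comparable running time can replace them.

### 1.1 Related Work

**Complexity of proportionality.** EJR was introduced by Aziz et al. [2]. Peters et al. [18] extended it to additive utilities and defined the stronger Fully Justified Representation (FJR), which is satisfiable for all monotone utilities. With additive utilities and unit costs, Baharav et al. [3] prove that finding an FJR outcome is strongly NP-hard, and Boehmer et al. [5] prove the same for EJR. These results concern the exact axioms: Neoh and Teh [17] achieve FJR up to one project in polynomial time. Our lower bounds survive both an additive relaxation and a large increase in group size.

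**Interacting projects.** The interaction model is due to Jain et al. [12], who study welfare maximization. Jiang et al. [13] relax the core by scaling group sizes, as we do for EJRI, and prove that a constant factor suffices for existence under monotone preferences.

**Techniques from other work.** Our rules use the descending targets of Brill and Peters [6]. The first divides a voter's remaining money by her remaining need. This idea is due to Ai [1] and was developed in Teh's Residual-Budget Greedy rule and its additive extension [17]. The second uses harmonic charges, as in submodular cover [20]. Our reduction uses biased long codes and sharp thresholds, following Dinur and Safra [8] and Khot and Regev [15]. Its voters resemble the test of Bansal and Khot [4].

## 2 Preliminaries

A PB instance consists of the following, with all numbers rational:

- A set $P$ of $m$ projects with positive costs, and a budget $L>0$.
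- A partition $\mathcal Z$ of $P$ into interaction sets, each of size at most $\Delta$.
- A set of $n$ voters. Voter $i$ approves a set $v_i\subseteq P$. For each $Z\in\mathcal Z$ she has a non-decreasing interaction function $f_{iZ}$ with $f_{iZ}(0)=0$.

A rule returns a *feasible* outcome, that is, a set $W\subseteq P$ with $cost(W)\le L$.

**Utilities.** The utility and marginal utility of voter $i$ are
$$u_i(W)=\sum_{Z\in\mathcal Z}f_{iZ}(|Z\cap v_i\cap W|),\qquad u_i(Q\mid W)=u_i(W\cup Q)-u_i(W).$$
Projects are *substitutes* if every $f_{iZ}$ is concave, in which case every $u_i$ is submodular. When all $f_{iZ}$ are integer-valued, we write $\ell=\max_i u_i(P)$ and assume $\ell\ge1$. Simple instances are those with unit costs and $f_{iZ}(k)=\min\{k,1\}$ for all $i$ and $Z$.

## 3 Aggregation Algorithms

Interaction Equal Shares (IES) [9] gives each voter $L/n$. It repeatedly funds the project with the lowest price per unit of marginal utility. Each voter pays in proportion to her marginal utility, up to her remaining money. PIES does the same with subsets of interaction sets.

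**Example 1.** There are two voters, $L=80$, and eight interaction sets $\{p_j,p'_j\}$, all with $f(k)=\min\{k,1\}$.

| Projects | Cost of each | Approved by |
|---|---|---|
| $p_1,\dots,p_8$ | 10 | both voters |
| $p'_1,\dots,p'_4$ | 4 | voter 1 |
| $p'_5,\dots,p'_8$ | 4 | voter 2 |

Initially each $p_j$ has price 5 and each $p'_j$ has price 4, so IES first funds all the $p'_j$. Each voter then has utility 4, and 24 left to spend. Every $p_j$ is now useful to only one voter, who must pay for it alone. Each voter buys two and ends with utility 6. PIES, run with marginal utilities, makes the same purchases. Yet $\{p_1,\dots,p_8\}$ is feasible and gives both voters utility 8.

Our two rules share the following scheme. Scale the costs so that $L=n$, and assume integer utilities. Start with $W=\varnothing$ and lower a *target* $t$ through $\ell,\ell-1,\dots,1$. The *deficit* of voter $i$ is $d_i=t-u_i(W)$, and she is *active* while $d_i>0$. Deficits never increase.

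Each rule specifies its *steps*, which are nonempty sets $Q\subseteq P\setminus W$, and what active voters offer for them. Inactive voters offer nothing. A step is *affordable* if the offers cover its cost. While some step is affordable, the rule funds an inclusion-minimal affordable step. Voters pay in a fixed order, each up to her offer, until the cost is met. When no step is affordable, the target drops.

**Prefix Rule.** Sort each interaction set by non-decreasing cost. The funded part of each set is always a prefix, and a step extends one such prefix by one or more projects. Each voter has a main account $b_i$, initially $1/2$, and a reserve of $1/2$. An active voter offers:

- $b_i\,u_i(Q\mid W)/d_i$ from her main account, if $u_i(Q\mid W)<d_i$;
- her whole reserve, otherwise.

A voter who pays from her reserve is never active again. Hence nobody spends more than 1, and the outcome is feasible.

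**Harmonic Rule.** The steps are single projects. Let $K=1+\lfloor\log_2\ell\rfloor$. An active voter offers
$$\frac{\min\{u_i(Q\mid W),d_i\}}{K d_i}.$$
Write $H_d=\sum_{j=1}^d1/j$. If a purchase lowers her deficit from $d$ to $d'$, she pays at most $(H_d-H_{\max\{d',0\}})/K$. Her total payment is therefore at most $H_\ell/K\le1$, so this outcome is feasible too.

Both rules can be implemented in polynomial time, even with utilities written in binary (see the Appendix).

## 4 Proportionality

We first define the relaxed axioms and then prove the guarantees of the two rules.

### 4.1 Proportionality for Larger Groups

**Definition 1 (Cohesive group).** Let $K\ge1$, $T\subseteq P$, and $\alpha:2^P\to\mathbb R_{\ge0}$ with $\alpha(\varnothing)=0$. A nonempty group $S$ is *$(K,\alpha,T)$-cohesive* if $|S|/n\ge K\cdot cost(T)/L$ and
$$\alpha(R\cup\{p\})-\alpha(R)=\min_{i\in S}u_i(\{p\}\mid R)\qquad\text{for all }p\in T,\ R\subseteq P\setminus\{p\}.$$

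**Definition 2 ($(K,g)$-EJRI).** An outcome $W$ satisfies *$(K,g)$-EJRI* if every $(K,\alpha,T)$-cohesive group has a member $i$ with $u_i(W)\ge\alpha(T)-g$.

The axiom weakens as $K$ or $g$ grows, and $(1,0)$-EJRI is the EJRI of [9]. EJRI-1 and EJRI-z allow one project or one interaction set to be added to $W$ before the comparison. In a simple instance this adds at most 1 to any utility, so both imply $(1,1)$-EJRI.

**Definition 3 ($K$-FJR).** An outcome $W$ satisfies *$K$-FJR* if, for every nonempty group $S$ and every $T$ with $|S|/n\ge K\cdot cost(T)/L$, some $i\in S$ has $u_i(W)\ge\min_{j\in S}u_j(T)$.

Adding the projects of $T$ one at a time shows that $u_i(T)\ge\alpha(T)$ for every member of a cohesive group. Thus $K$-FJR implies $(K,0)$-EJRI. Since 1-FJR outcomes always exist [18], all these axioms are satisfiable.

In Example 1, the two voters are $(1,\alpha,T)$-cohesive for $T=\{p_1,\dots,p_8\}$, where $\alpha(R)$ counts the interaction sets that meet $R$. Their entitlement is 8, and one more project or set brings either of them to at most 7. So the outcome violates EJRI-1 and EJRI-z. The argument in [9] bounds the price of a project in $T$ through one voter's marginal utility. The price also depends on whether the other members still value that project.

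### 4.2 Proportionality of the Two Rules

**Theorem 1.** *For arbitrary costs and non-decreasing interaction functions, the Prefix Rule satisfies $2\Delta$-FJR.*

*Proof.* Multiplying all utilities by a common denominator does not affect the axiom, so assume they are integers. Suppose that $|S|\ge2\Delta\, cost(T)$ and that every member of $S$ ends below $\beta=\min_{i\in S}u_i(T)$.

Let $\bar T$ be the union, over all $Z$, of the shortest prefix of $Z$ containing $T\cap Z$. A nonempty such prefix has at most $\Delta$ projects, and its last, most expensive project lies in $T$. Hence $cost(\bar T)\le\Delta\,cost(T)\le|S|/2$.

Let $W$, $b_i$ and $d_i$ denote the values after all purchases at target $\beta$. Up to this moment, every $i\in S$ has been active and has paid only from her main account. The ratio of that account to her deficit has never decreased. Indeed, a purchase takes no larger a fraction of the account than of the deficit, and lowering the target only reduces the deficit. So she has always paid at most $\rho_i:=b_i/d_i$ per unit of utility.

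The nonempty sets among $Q_Z=(\bar T\setminus W)\cap Z$ are steps. There is at least one, since $u_i(\bar T)\ge\beta>u_i(W)$ for $i\in S$. We show that one of them is affordable. Let $S_0$ consist of the voters $i\in S$ with $u_i(Q_Z\mid W)<d_i$ for all $Z$.

Consider a past purchase $Q$. Let $e_i(Q)$ be the utility that $i$ gained from $Q\setminus\bar T$ after adding $Q\cap\bar T$. We claim that $S_0$ paid at most
$$cost(Q\cap\bar T)+\sum_{i\in S_0}\rho_i\,e_i(Q)$$
for $Q$. If $Q\subseteq\bar T$, this holds because the total payment is $cost(Q)$. If $Q\cap\bar T=\varnothing$, it follows from the bound on the price per unit. Otherwise $Q\cap\bar T$ was a smaller step, and by minimality it was not affordable. The offer of $i\in S_0$ for $Q$ exceeded her offer for $Q\cap\bar T$ by at most $\rho_ie_i(Q)$, which proves the claim.

Within each interaction set, $W$ and $\bar T$ are nested. Therefore the terms $e_i(Q)$ sum over all past purchases to $u_i(W)-u_i(W\cap\bar T)$, and
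$$\frac{|S_0|}2-\sum_{i\in S_0}b_i\le cost(W\cap\bar T)+\sum_{i\in S_0}\rho_i\big(u_i(W)-u_i(W\cap\bar T)\big).$$
Substituting $b_i=\rho_i(\beta-u_i(W))$ gives
$$\sum_{i\in S_0}\rho_i\big(\beta-u_i(W\cap\bar T)\big)\ge\frac{|S_0|}2-cost(W\cap\bar T).\tag{1}$$

Nestedness also gives
$$\sum_Zu_i(Q_Z\mid W)=u_i(\bar T)-u_i(W\cap\bar T)\ge\beta-u_i(W\cap\bar T).$$
So the offers of $S_0$ for the steps $Q_Z$ total at least the left side of (1). Every voter in $S\setminus S_0$ offers $1/2$ for one of these steps. All offers together are thus at least $|S|/2-cost(W\cap\bar T)\ge cost(\bar T\setminus W)$. Some step is affordable, a contradiction. ∎

The comparison of money with deficits follows [17]. Our additions are the prefixes, the use of minimal steps to control purchases that overshoot $\bar T$, and the reserve, which removes the one-project loss.

**Theorem 2.** *For arbitrary costs and integer-valued substitutes, the Harmonic Rule satisfies $(1+\log_2\ell)$-FJR. This remains true if each voter has her own partition.*

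*Proof.* Suppose that $|S|\ge K\,cost(T)$ and that every member of $S$ ends below $\beta=\min_{i\in S}u_i(T)$. After all purchases at target $\beta$, submodularity gives, for every $i\in S$,
$$\sum_{p\in T\setminus W}u_i(\{p\}\mid W)\ge u_i(T\mid W)\ge d_i>0.$$
The sum remains at least $d_i$ when each term is capped at $d_i$. So each member offers at least $1/K$ in total for the projects of $T\setminus W$. These offers sum to at least $cost(T)$, and one of the projects is affordable, a contradiction. The argument uses only monotonicity and submodularity, so the partitions need not agree. ∎

## 5 Hardness Analysis

We now show that both guarantees are optimal up to constant factors, under standard assumptions. One construction gives both lower bounds. The difficulty is that EJRI protects only groups that agree on every project of $T$, so the reduction must hide a large, unanimous group.

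### 5.1 From Projection Games to PB

A *projection game* $G$ consists of a bipartite multigraph $(A,B,E)$ without isolated vertices, alphabets $\Sigma_A,\Sigma_B$, and a possibly partial map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling $\sigma$ satisfies $e=(a,b)$ if $\pi_e(\sigma(a))=\sigma(b)$. The value $val(G)$ is the largest fraction of edges satisfied by a labeling. We write $\mu_p$ for the distribution on subsets that includes each element independently with probability $p$.

The construction takes positive integers $k,h,q$, rationals $g\ge0$ and $0<\gamma<\eta<1$, and a family $\Phi$ of *colorings*, which are maps from $\Sigma_A$ to a fixed set of colors. Put
$$M=(1-\eta)^{-h},\qquad D=\lceil4M/\gamma^4\rceil.$$
Throughout this subsection, $\delta>0$ and $K\ge1$ satisfy
$$\delta\le\frac{\gamma}{Dh^2},\qquad \Big(\frac12-4\gamma\Big)(\eta-\gamma)\ge(1+\gamma)\frac{2K}{k+1}.\tag{2}$$

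**Projects.** For each edge $(a,b)$ and each $z\in\Phi$, create $q$ interaction sets. We say that they are *attached to $a$* and have coloring $z$. Each contains one unit-cost project of each color. There are $r=|E||\Phi|q$ sets, and the budget is $L=(k+1)r/2$. All interaction functions are $\min\{\cdot,1\}$, so the instance is simple and $\ell\le r$.

**Voters.** A random *star* $s=(b,e_1,\dots,e_D)$ is drawn by choosing $b\in B$ with probability proportional to its degree, and then $D$ independent uniform edges $e_j=(a_j,b)$ at $b$. Each $e_j$ is uniform in $E$. A random *type* is a pair $(s,x)$, where $x\subseteq\Sigma_B$ is drawn independently from $\mu_\eta$.

In a set attached to $a$ with coloring $z$, type $(s,x)$ approves the project of color $c$ exactly when
$$c\in z\big(\pi_{e_j}^{-1}(x)\big)\quad\text{for every $j$ with }a_j=a.$$
In particular, she approves the whole set if $a$ does not occur in her star.

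Let $n_0$ be the number of types. For a type of probability $w$, create $\lceil wn_0/\gamma\rceil$ voters. Then $n\le(1+\gamma)n_0/\gamma$. So types of total probability $w$ make up at least a $w/(1+\gamma)$ fraction of the voters.

**A test on outcomes.** Fix a feasible outcome $W$. A type is *deprived* if its utility is below $r-g$. A star $s$ *fails* if $(s,x)$ is deprived with probability at least $1-\gamma$ over $x$. Let $\varphi(W)$ be the probability that a random star fails. It can be computed in time polynomial in the size of the construction.

**Proposition 1.** *If $val(G)\ge1-\delta$ and $W$ satisfies $(K,g)$-EJRI, then $\varphi(W)<\frac12-3\gamma$.*

*Proof.* Suppose $\varphi(W)\ge\frac12-3\gamma$, and let $\sigma$ be an optimal labeling. From each set, attached to $a$ with coloring $z$, take the project of color $z(\sigma(a))$. The resulting set $T$ has $cost(T)/L=2/(k+1)$.

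Let $S$ consist of the deprived voters $(s,x)$ such that $\sigma$ satisfies every edge of $s$ and $\sigma(b)\in x$. For such a voter, $\sigma(a_j)\in\pi_{e_j}^{-1}(x)$ for every $j$. Hence she approves all of $T$.

A random star contains an unsatisfied edge with probability at most $D\delta\le\gamma$. So with probability at least $\frac12-4\gamma$, it fails and all its edges are satisfied. For each such star, $(s,x)$ belongs to $S$ with probability at least $\eta-\gamma$. By (2), $|S|/n\ge K\,cost(T)/L$.

Let $\alpha(R)$ count the sets $Z$ such that some member of $S$ approves a project in $R\cap Z$. Take $p\in T\cap Z$ and $R\subseteq P\setminus\{p\}$. Both $\alpha(R\cup\{p\})-\alpha(R)$ and $\min_{i\in S}u_i(\{p\}\mid R)$ equal 0 if $Z$ is counted by $\alpha(R)$, and 1 otherwise. Thus $S$ is $(K,\alpha,T)$-cohesive with $\alpha(T)=r$. All its members are deprived, contradicting $(K,g)$-EJRI. ∎

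For the other direction, call an interaction set *light* if $W$ funds at most $k$ of its projects. By the choice of $L$, at least half of the sets are light. Call $a\in A$ *thin* if at least a $\gamma$ fraction of its attached sets are light. The number of sets attached to a vertex is proportional to its degree, so
$$\Pr_{(a,b)\in E}[a\text{ is thin}]\ge\tfrac12-\gamma.\tag{3}$$

Say that a set with coloring $z$ *misses* $y\subseteq\Sigma_A$ if none of its funded projects has a color in $z(y)$. Let $\mathcal H_a$ be the family of all $y$ missed by more than $g$ sets attached to $a$. This family is closed under taking subsets. If $\pi_{e_j}^{-1}(x)\in\mathcal H_{a_j}$ for some $j$, then $(s,x)$ is deprived.

**Definition 4 (Shortlist).** A *shortlist* for $a$ is a set $J\subseteq\Sigma_A$ with $|J|\le h$ such that, for every edge $e$ at $a$,
$$\Pr_{x\sim\mu_\eta}\big[\pi_e^{-1}(x)\in\mathcal H_a\ \big|\ x\cap\pi_e(J)=\varnothing\big]\ge1-\gamma/4.$$

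**Proposition 2.** *If $val(G)\le\delta$ and every thin vertex has a shortlist, then $\varphi(W)\ge\frac12-3\gamma$.*

*Proof.* Fix a shortlist $J_a$ for each thin $a$, and put $J_a=\varnothing$ for the other vertices. For an edge $e=(a,b)$, write $Y_e=\pi_e(J_a)$. For a star, let $I=\{j:a_j\text{ is thin}\}$. Let $\Gamma$ be the number of pairs $(j,j')\in I^2$ with $Y_{e_j}\cap Y_{e_{j'}}\ne\varnothing$.

We first bound $\Gamma$. Consider the following random labeling, with all choices independent. Each $a$ takes a uniform label from $J_a$. Each $b$ picks a uniform edge $e'$ at $b$ and takes a uniform label from $Y_{e'}$. If the relevant set is empty, the label is arbitrary.

Given $e'$, an edge $e$ at $b$ with $Y_e\cap Y_{e'}\ne\varnothing$ is satisfied with probability at least $1/h^2$. Since $val(G)\le\delta$, each pair $j\ne j'$ contributes to $\Gamma$ with probability at most $h^2\delta$. Hence $\mathbb E[\Gamma]\le D+D^2h^2\delta\le2D$. By Markov's inequality,
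$$\Pr[M\Gamma>\gamma^3D^2/2]\le\frac{4M}{\gamma^3D}\le\gamma.$$

By (3), $\mathbb E|I|\ge(\frac12-\gamma)D$, so $|I|\ge\gamma D$ with probability at least $\frac12-2\gamma$. Therefore, with probability at least $\frac12-3\gamma$, the star has $I\neq\varnothing$ and $M\Gamma\le\gamma|I|^2/2$. We show that every such star fails.

Fix the star and draw $x\sim\mu_\eta$. Let $F_j$ be the event $x\cap Y_{e_j}=\varnothing$, and define
$$X=\sum_{j\in I}\frac{\mathbf 1\big[F_j\text{ and }\pi_{e_j}^{-1}(x)\in\mathcal H_{a_j}\big]}{\Pr[F_j]}.$$
If $X>0$, then $(s,x)$ is deprived. Definition 4 gives $\mathbb E[X]\ge(1-\gamma/4)|I|$. Moreover,
$$\mathbb E[X^2]\le\sum_{j,j'\in I}\frac{\Pr[F_j\cap F_{j'}]}{\Pr[F_j]\Pr[F_{j'}]}=\sum_{j,j'\in I}(1-\eta)^{-|Y_{e_j}\cap Y_{e_{j'}}|}\le|I|^2+M\Gamma.$$
By the Cauchy–Schwarz inequality,
$$\Pr[X>0]\ge\frac{\mathbb E[X]^2}{\mathbb E[X^2]}\ge\frac{(1-\gamma/4)^2}{1+\gamma/2}\ge1-\gamma.\qquad∎$$

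It remains to choose parameters such that, for every feasible outcome, every thin vertex has a shortlist. Any $(K,g)$-EJRI outcome $W$ then distinguishes $val(G)\ge1-\delta$ from $val(G)\le\delta$: we compare $\varphi(W)$ with $\frac12-3\gamma$.

### 5.2 Small Interaction Sets

We use the 2-to-1 Games Theorem. It is stated here for multigraphs, since edge weights can be replaced by parallel edges with an arbitrarily small change in value.

**Fact 1 ([7, 14]).** *For every $\delta\in(0,\frac12)$ there are fixed alphabets for which it is NP-hard to distinguish $val(G)\ge1-\delta$ from $val(G)\le\delta$, even when every $\pi_e$ is total and each label in $\Sigma_B$ has exactly two preimages.*

We also need a standard consequence of Friedgut's junta theorem, proved in the Appendix.

**Proposition 3.** *For all $p\in(0,\frac23)$ and $\tau,\zeta\in(0,1)$ there is an integer $h\geq1$, independent of the finite ground set, with the following property. If $\mathcal H$ is closed under subsets and $\mu_{2/3}(\mathcal H)\ge\tau$, then some $J$ with $|J|\le h$ satisfies $\Pr_{y\sim\mu_p}[y\setminus J\in\mathcal H]\ge1-\zeta$.*

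**Theorem 3.** *Fix an integer $\Delta\ge27$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time rule satisfies $(\Delta/27,\ \ell^{1-\varepsilon})$-EJRI on all simple instances with interaction sets of size at most $\Delta$.*

*Proof.* Let $K=\Delta/27$ and $k=\lfloor\Delta/3\rfloor$. Then
$$\frac{2K}{k+1}<\frac29=\frac12\Big(\frac23\Big)^2.$$
So we can choose a rational $p<\frac23$ close to $\frac23$, and a small rational $\gamma>0$, such that the second inequality of (2) holds with $\eta=p^2$.

Put $\tau=\gamma2^{-\Delta-1}$, and take $h$ from Proposition 3 with $\zeta=\gamma/4$. This determines $D$. Set $\delta=\gamma/(Dh^2)$, and let $G$ be a game from Fact 1. These choices are not circular, because $h$ does not depend on the alphabets.

Use $3k\le\Delta$ colors, and let $\Phi$ contain *all* colorings of $\Sigma_A$. Take a polynomially bounded integer $q\ge(2|E||\Phi|/\tau)^{1/\varepsilon}$, and put $g=\tau q/2$. Then
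$$\ell^{1-\varepsilon}\le r^{1-\varepsilon}\le|E||\Phi|\,q^{1-\varepsilon}\le g,$$
so a rule as in the statement returns a $(K,g)$-EJRI outcome. There are at most $|E|^D2^{|\Sigma_B|}$ types, and $|\Phi|$ is constant. The instance therefore has polynomial size.

Fix a feasible outcome and a thin vertex $a$. Each light set has at least $2k$ unfunded colors, and there are at most $2^\Delta$ sets of colors. Hence some set $C$ of $2k$ colors is entirely unfunded in at least a $2\tau$ fraction of the sets attached to $a$.

By averaging, for at least a $\tau$ fraction of the colorings $z$, the set $C$ is unfunded in at least a $\tau$ fraction of the sets attached to $a$ with coloring $z$. For such a $z$, at least $\tau q>g$ sets miss $z^{-1}(C)$, so $z^{-1}(C)\in\mathcal H_a$. When $z$ is uniform, $z^{-1}(C)$ has distribution $\mu_{2/3}$. Thus $\mu_{2/3}(\mathcal H_a)\ge\tau$.

Let $J$ be the set that Proposition 3 gives for $\mathcal H_a$, and let $e$ be an edge at $a$. Draw $y\sim\mu_p$ on $\Sigma_A$ and put
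$$x=\{\omega\in\Sigma_B\setminus\pi_e(J):\ \pi_e^{-1}(\omega)\subseteq y\}.$$
The preimages are disjoint pairs, so $x$ is distributed as $\mu_{p^2}=\mu_\eta$ conditioned on avoiding $\pi_e(J)$. Also $\pi_e^{-1}(x)\subseteq y\setminus J$. Hence $\pi_e^{-1}(x)\in\mathcal H_a$ with probability at least $1-\gamma/4$, and $J$ is a shortlist.

By Propositions 1 and 2, the rule decides the gap problem of Fact 1 in polynomial time. ∎

Since $\Delta$ is a constant here, the theorem also applies to rules that are fixed-parameter tractable in $\Delta$. In particular, unless P = NP, no such rule satisfies EJRI-1 or EJRI-z.

### 5.3 Large Interaction Sets

For the dependence on $\ell$, we use the theorem of Moshkovitz and Raz.

**Fact 2 ([16]).** *There is a constant $c_0\ge1$ with the following property. For $\delta=\delta(N)\le\frac12$, a 3SAT formula of size $N$ reduces to a projection game with at most $N^{1+o(1)}\delta^{-c_0}$ edges and with $\log_2|\Sigma_A|,\ |\Sigma_B|\le\delta^{-c_0}$. The reduction takes time polynomial in $N$ and $2^{\delta^{-c_0}}$. The game has value 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

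**Theorem 4.** *There is a constant $c>0$ such that, assuming ETH, no polynomial-time rule satisfies $(1+c\ln\ell,\ 1)$-EJRI on all simple instances.*

*Proof.* Given a formula of sufficiently large size $N$, set
$$k=\Big\lfloor\frac{\log_5N}{2c_0}\Big\rfloor,\qquad h=2k,\qquad \delta=5^{-k},\qquad K=\frac k{16},$$
and take $\eta=\frac12$, $\gamma=\frac1{20}$, $q=40$ and $g=1$. Then $D=O(4^k)$, so the first inequality of (2) holds for large $N$. The second holds because $0.3\cdot0.45>1.05/8$. Let $G$ be the game from Fact 2. Use $\Sigma_A$ as the set of colors, and let $\Phi$ contain only the identity.

Fix a feasible outcome. A thin vertex $a$ has at least $\gamma q=2$ light sets. Choose two, and let $J$ be the set of colors funded in either, so that $|J|\le h$. If $x\cap\pi_e(J)=\varnothing$, then both sets miss $\pi_e^{-1}(x)$, which therefore lies in $\mathcal H_a$. Hence $J$ is a shortlist.

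We have $\delta^{-c_0}\le\sqrt N$. For large $N$, this gives $|E|\le N^2$, $D\le\sqrt N$ and $\ell\le40N^2$. So $1+c\ln\ell\le K$ for a sufficiently small absolute constant $c$, and the PB instance has size $2^{O(\sqrt N\log N)}$.

By Propositions 1 and 2, a rule as in the statement would decide 3SAT in time $2^{O(\sqrt N\log N)}$. By the sparsification lemma, this contradicts ETH [11]. ∎

## 6 Conclusion and Future Work

Proportional outcomes always exist under project interactions, but efficient rules can guarantee them only to much larger groups. Assuming P ≠ NP, the best factor in terms of the size of the interaction sets is $\Theta(\Delta)$. This holds both for perfect substitutes with unit costs and for arbitrary non-decreasing interactions with arbitrary costs. Assuming ETH, the best factor in terms of $\ell$ is $\Theta(\log\ell)$ for integer-valued substitutes, with common or personal partitions.

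The leading constant in the first result lies between $1/27$ and $2$, and our lower bound does not cover $\Delta<27$. We also leave open whether the logarithmic lower bound follows from P ≠ NP alone, and whether $O(\log\ell)$ is achievable in polynomial time for arbitrary integer-valued interactions in large sets.

## Appendix: Omitted Proofs

**Running time of the rules.** There are at most $m$ purchases, and at most $m$ steps are available at any time. As in [17], we skip targets at which nothing is bought. For fixed $W$ and $Q$, the values $u_i(W)$ and $u_i(W\cup Q)$ divide the integer targets into at most $2n+1$ intervals. On each interval, the total offer for $Q$ is non-increasing in $t$. Binary search on each interval therefore finds the highest remaining target at which some step is affordable.

In the Prefix Rule, each purchase multiplies a common denominator of the costs and accounts by at most the product of the active deficits. So all numbers have polynomial length. In the Harmonic Rule, the offers do not depend on past payments. ∎

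**Proof of Proposition 3.** Let $I_\xi(\mathcal H)$ be the expected number of elements whose addition or removal changes whether $y\sim\mu_\xi$ belongs to $\mathcal H$. We use two known results.

- *Russo's formula* [19]: if $\mathcal H$ is closed under subsets, then $\frac{d}{d\xi}\mu_\xi(\mathcal H)=-I_\xi(\mathcal H)$.
- *Friedgut's theorem* [10] (see also [8]): for every closed interval inside $(0,1)$ and all $I,\nu>0$, there is an $h$ with the following property. If $\xi$ lies in the interval and $I_\xi(\mathcal H)\le I$, then $\mu_\xi(\mathcal H\triangle\mathcal G)\le\nu$ for some family $\mathcal G$ whose membership depends on at most $h$ elements.

By the mean value theorem, some $\xi\in[p,\frac23]$ has $I_\xi(\mathcal H)\le1/(\frac23-p)$. Apply Friedgut's theorem with $\nu=\zeta\tau/2$, and let $J$ be the set of elements on which $\mathcal G$ depends.

Since $\mu_\xi(\mathcal H)\ge\mu_{2/3}(\mathcal H)\ge\tau$, we have $\mu_\xi(\mathcal G)\ge\tau/2$. Hence $\Pr_{y\sim\mu_\xi}[y\notin\mathcal H\mid y\in\mathcal G]\le\zeta$. By averaging over $y\cap J$, some $y_0\subseteq J$ satisfies
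$$\Pr_{y\sim\mu_\xi}[\,y_0\cup(y\setminus J)\in\mathcal H\,]\ge1-\zeta.$$
As $\mathcal H$ is closed under subsets, this probability does not decrease when we remove $y_0$ and lower $\xi$ to $p$. ∎
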